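# A Sard–Smale Theorem and Global Continuation for Optimization Problems in L² with Bilateral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonconvex problems in $L^2$ with pointwise upper and lower bounds, finitely many further inequality constraints, and a real parameter. The Hessian of the Lagrangian is assumed to be a positive multiplication operator, up to a term that is compact on $L^1$ and on $L^2$. The data are assumed to act with dense range. For all data outside a meagre, Gaussian null set, the stationary points for all parameter values together form a one-dimensional manifold. It is of class $C^1$ except at isolated corners, which only the additional constraints can produce. No second order condition and no constraint qualification is imposed. When only the bounds are present and the multiplication operator is the identity, we obtain a $C^1$ manifold for any finite number of parameters, after a generic quadratic perturbation of the objective. The results are applied to parameter estimation and optimal control.

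**Key words:** bilateral constraints, sensitivity analysis, continuation, Sard's theorem, parameter estimation

**AMS Subject Classifications:** 49K40, 90C31, 58K05, 35R30

## 1 Introduction

This paper describes the set of all stationary points of a family of problems

$$\min f(u,p,\xi)\quad\text{subject to}\quad g(u,p,\xi)\le 0,\qquad z_1\le u\le z_2\ \text{ a.e.}\tag{$\mathcal P_{p,\xi}$}$$

Here $u\in L^2$, the map $g$ has finitely many components, $p$ is a real parameter, and $\xi$ denotes data in a Banach space. Typically $u$ is a control or an unknown coefficient, the state has been eliminated, and $g$ bounds a norm of $u$. The parameter $p$ may be a regularization or homotopy parameter, and $\xi$ an observation or a target. Convexity is not assumed.

Colonius and Kunisch [10] proved that solutions and multipliers of bilaterally constrained problems are directionally differentiable in the parameter. They require a reference solution at which the Hessian is coercive and a surjectivity condition holds. Their examples show the limits of these hypotheses. In parameter estimation, coercivity is obtained only for a window of regularization parameters. In optimal control, surjectivity may fail once a norm bound is added.

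Later work has weakened the hypotheses (see [6, 9]), but it still starts from a solution with some stability property. It does not say whether a branch of solutions can be followed beyond the point where stability is lost.

We answer this question for almost all data, under the structural hypotheses (H1)–(H3) of Section 2. The stationary points form a one-dimensional manifold without boundary. Its branches may turn back, but they neither end nor bifurcate. The pointwise bounds cause no corners, although the active set varies along the branches. For almost every $p$, the second order sufficient condition holds at each stationary point that is a local minimizer (Theorem 2.1). A compactness assumption and uniqueness at one end of the parameter interval then give a curve across the whole interval (Corollary 2.1). Theorem 2.2 treats several parameters, for problems without $g$ and with a larger class of perturbations.

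In finite dimensions, generic optimality conditions go back to Spingarn and Rockafellar [22]; see also [5, 12]. The generic structure of one-parameter families is due to Kojima and Hirabayashi [17] and to Jongen, Jonker and Twilt [16]. There, a change of the active set produces a corner that persists under perturbation. The use of Sard's theorem for continuation follows Chow, Mallet-Paret and Yorke [8]. We know of no counterpart of [16, 17] for pointwise bounds in function space.

The finite dimensional proofs treat each face of the feasible set separately, and here there are uncountably many faces. Smale's theorem [21] does not apply either. It needs a $C^2$ map when the Fredholm index is one, and Whitney's example [24] shows that $C^1$ is not enough. The projection onto the bounds is nowhere Fréchet differentiable in $L^2$. Even finite dimensional quantities can fail to have Lipschitz derivatives, as
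$$\int_{-1}^1(p-t^2)^+dt=\tfrac43(p^+)^{3/2},\qquad p<1,$$
shows.

We prove instead that a finite dimensional reduction of the optimality system is a difference of convex functions. On almost every finite dimensional slice of the data space it yields a $C^1$ map, and these two properties together suffice for Sard's theorem in index one. Earlier work behind the individual steps is identified in Remark 2.2. The obstacle problem in $H^1_0$ and the hyperbolic boundary control problem of [10] are not covered.

Section 2 contains the general results and their proofs. Section 3 gives three applications.

## 2 General Theory

Let $\Omega$ be a finite measure space without atoms for which $L^2=L^2(\Omega)$ is separable. Vector valued functions are included by taking disjoint copies of $\Omega$. We write $|\cdot|_q$ for the norm of $L^q$ and $|A|$ for the measure of a set $A$. Let $z_1,z_2\in L^\infty$ with $z_1<z_2$ a.e., and put

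$$C=\{u\in L^2: z_1\le u\le z_2\},\qquad P\varphi=z_1+(\varphi-z_1)^+-(\varphi-z_2)^+ .$$

Thus $P$ is the projection onto $C$.

The parameter $p$ ranges over an open interval $\mathcal I$, and $\xi$ over a separable Banach space $\Xi$. The map $g$ takes values in $\mathbb R^m$, where $m=0$ is allowed. The Lagrangian is $\mathcal L=f+\mu\cdot g$. A prime on $f$, $g$ or $\mathcal L$ denotes differentiation with respect to $u$, and gradients are identified with elements of $L^2$.

Let $\mathcal O$ be an open neighbourhood of $C\times\mathcal I\times\mathbb R^m_+\times\Xi$, and let $\mathcal O_C$ consist of its points with $u\in C$. We use the following hypotheses.

**(H1)** On $\mathcal O$ one has
$$\mathcal L'(u,p,\mu,\xi)=\alpha(p,\mu)\,\big(u-H(u,p,\mu,\xi)\big).$$
Here $\alpha$ is continuous with values in $L^\infty$, and $\operatorname{ess\,inf}\alpha(p,\mu)>0$. The maps $H:\mathcal O\to L^2$ and $g$ are differentiable, with locally Lipschitz derivatives.

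**(H2)** At each point of $\mathcal O_C$, the operator $H_u$ is compact on $L^2$ and extends to a compact operator on $L^1$. The extension is norm continuous on $\mathcal O_C$. The norms $|g_j'|_\infty$ are locally bounded on $\mathcal O_C$.

**(H3)** At each point of $\mathcal O_C$, the operator $(H_\xi,g_\xi):\Xi\to L^2\times\mathbb R^m$ has dense range.

The first order conditions say that $\eta=-\mathcal L'$ is normal to $C$ at $u$ and that $\mu$ and $g$ are complementary. By (H1) they are equivalent to

$$u=PH(u,p,\mu,\xi),\qquad \mu\ge0,\quad g\le 0,\quad \mu\cdot g=0. \tag{2.1}$$

Let $M_\xi$ be the set of all solutions $(u,\mu,p)$ of (2.1), which we call *stationary points*. At such a point, let $\chi$ be the indicator function of $\{z_1<u<z_2\}$, and let $J=\{j:\mu_j>0\}$.

**Definition:** A subset of $\Xi$ is *negligible* if it lies in a countable union of closed sets that are null for every nondegenerate Gaussian measure on $\Xi$.

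These measures have full support, so negligible sets are also of first category. Our main result is the following.

**Theorem 2.1** *Let (H1)–(H3) hold. There is a negligible set $\Sigma\subset\Xi$ such that the following statements hold for every $\xi\notin\Sigma$.*

*(a) At every point of $M_\xi$ one has $\eta\ne0$ a.e. on $\{u=z_1\}\cup\{u=z_2\}$, and $\mu_j=g_j=0$ for at most one index $j$.*

*(b) The set $M_\xi$ is a one-dimensional topological manifold without boundary, possibly empty. The points at which $\mu_j=g_j=0$ for some $j$ are isolated, and exactly two $C^1$ arcs meet at each of them. Near every other point, $M_\xi$ is a $C^1$ submanifold of $L^2\times\mathbb R^m\times\mathcal I$.*

*(c) For almost every $p$, each stationary point with this parameter has $g_j<0$ for $j\notin J$, and near it $M_\xi$ is the graph of a $C^1$ function of the parameter. The derivative is the unique solution, with $\dot\mu_j=0$ for $j\notin J$, of*
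$$\dot u=\chi\,(H_u\dot u+H_\mu\dot\mu+H_p),\qquad \langle g_j',\dot u\rangle+\partial_pg_j=0\quad(j\in J).\tag{2.2}$$
*If $u$ is a local minimizer, then there is $\kappa>0$ such that*
$$\langle\mathcal L''v,v\rangle\ge\kappa|v|_2^2\quad\text{on}\quad T=\{v=\chi v:\ \langle g_j',v\rangle=0,\ j\in J\}.\tag{2.3}$$

**Corollary 2.1** *Let (H1)–(H3) hold with $m=0$ and $\mathcal I=(p_-,p_+)$, and let $\xi\notin\Sigma$. Suppose that the part of $M_\xi$ over each compact subinterval is compact, and that there is exactly one stationary point for each $p$ near $p_+$. Then $M_\xi$ contains a $C^1$ curve $(u(t),p(t))$, $t\in\mathbb R$, with $p(t)\to p_\pm$ as $t\to\pm\infty$. For $p$ in an open set of full measure, the number of stationary points is finite and odd.*

For several parameters we enlarge the class of perturbations. Fix a refining sequence of finite partitions of $\Omega$ into cells of positive measure, such that the space $\mathcal S$ of associated step functions is dense in $L^2$.

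Call $\xi=(Q,\xi_0,\dots,\xi_k)$ *elementary* if $Q\in\mathcal S\otimes\mathcal S$ is a symmetric kernel and all $\xi_j\in\mathcal S$. Let $\Xi_k$ be the closure of the elementary perturbations in $L^\infty(\Omega\times\Omega)\times(L^2)^{k+1}$. We identify a kernel with its integral operator.

**Theorem 2.2** *Let $p$ range over an open subset of $\mathbb R^k$, and let $f(u,p)$ satisfy (H1) and (H2) with $m=0$ and $\alpha=1$. For all $\xi\in\Xi_k$ outside a set of first category, the stationary pairs $(u,p)$ of*
$$\min_{u\in C}\ f(u,p)-\tfrac12\langle Qu,u\rangle-\Big\langle \xi_0+\sum_{j=1}^kp_j\xi_j,\,u\Big\rangle$$
*form a $k$-dimensional $C^1$ submanifold of $L^2\times\mathbb R^k$, possibly empty. The exceptional set is null for every Gaussian measure whose Cameron–Martin space contains the elementary perturbations.*

**Remark 2.1:** Coercivity is a hypothesis in [10], where it is required on the whole space of controls. In Theorem 2.1, coercivity on $T$ is a conclusion. The price is the exclusion of a negligible set of data, together with the structure required in (H1)–(H3). If the problem does not depend on $p$, part (c) is a statement about a single problem with generic data.

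### An auxiliary system

Both theorems will follow from a study of the system

$$u=PH(u,\theta,\xi),\qquad h(u,\theta,\xi)=0,\qquad \theta\in\mathbb R^{l+d},\quad h\in\mathbb R^l. \tag{2.4}$$

Here $H$ and $h$ are defined on an open set and have the properties required of $H$ and $g$ in (H1)–(H3).

For a solution $s=(u,\theta,\xi)$ put
$$N(s)=\{H(s)=z_1\}\cup\{H(s)=z_2\}.$$
We call $s$ *strict* if $|N(s)|=0$. We call it *regular* if it is strict and the operator

$$D(\dot u,\dot\theta)=\big(\dot u-\chi(H_u\dot u+H_\theta\dot\theta),\ h_u\dot u+h_\theta\dot\theta\big)$$

maps onto $L^2\times\mathbb R^l$. By (H2), $D$ is a Fredholm operator of index $d$.

**Proposition 2.1** *Let $\Sigma$ be the set of all $\xi$ for which (2.4) has a solution that is not regular.*

*(a) The set $\Sigma$ is a countable union of closed sets. For $\xi\notin\Sigma$, the solutions $(u,\theta)$ form a $C^1$ submanifold of dimension $d$ with tangent spaces $\ker D$. There are no such solutions if $d<0$.*

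*(b) If $d\le1$, then $\Sigma$ is negligible.*

We first reduce (2.4) to finitely many equations near a solution $s_0=(u_0,\theta_0,\xi_0)$.

The conditional expectations associated with our partitions converge strongly to the identity in $L^1$ and in $L^2$. By (H2) we can choose one of them, $E$, with range $V$, such that

$$K:=(\mathrm{Id}-E)H_u\quad\text{has norm at most }1/8\text{ on }L^1\text{ and on }L^2 \tag{2.5}$$

at all points near $s_0$ with $u\in C$.

Put $x=(v,\theta)\in V\times\mathbb R^{l+d}$. For $(x,\xi)$ in a small open convex neighbourhood $\mathcal N$ of $(EH(s_0),\theta_0,\xi_0)$, the contraction principle gives a unique $U(x,\xi)\in C$ near $u_0$ such that

$$U=P\Phi,\qquad \Phi=v+(\mathrm{Id}-E)H(U,\theta,\xi). \tag{2.6}$$

The maps $U$ and $\Phi$ are Lipschitz continuous into $L^2$. With $r=\dim V+l$, define

$$\Psi(x,\xi)=\big(v-EH(U,\theta,\xi),\ h(U,\theta,\xi)\big)\in\mathbb R^r,\qquad x\in\mathbb R^{r+d}.$$

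The solutions of (2.4) near $s_0$ correspond to the zeros of $\Psi$, through $u=U(x,\xi)$ and $v=EH(u,\theta,\xi)$. At these zeros $\Phi=H$. We call this construction a *chart*.

A map between open subsets of Euclidean spaces is called *d.c.* if each component is locally a difference of convex functions. We use three known facts.

- Compositions of d.c. maps are d.c. [15].
- The inverse of a bi-Lipschitz d.c. map between open subsets of $\mathbb R^n$ is d.c. [23].
- The derivative of a d.c. map lies in $BV_{\rm loc}$, because the Hessian of a convex function is a measure.

We also need five lemmas, whose proofs are postponed to the end of this section.

**Lemma 2.1** *Let $\bar\zeta\in\mathcal N$ correspond to a strict solution, and let $W\subset\Xi$ be finite dimensional. If $\zeta,\zeta'\to\bar\zeta$ with $\zeta'-\zeta\in\mathbb R^{r+d}\times W$, then*
$$U(\zeta')-U(\zeta)=\dot U(\zeta'-\zeta)+o(|\zeta'-\zeta|),$$
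*where, with all coefficients taken at $\bar\zeta$,*
$$\dot U(\dot v,\dot\theta,w)=(\mathrm{Id}-\chi K)^{-1}\chi\big(\dot v+(\mathrm{Id}-E)(H_\theta\dot\theta+H_\xi w)\big).\tag{2.7}$$

We refer to this two-point property as *strict differentiability*. It passes from $U$ to $\Psi$.

**Lemma 2.2** *The maps $\Psi$ and $EU$ are d.c. on the intersection of $\mathcal N$ with any finite dimensional affine subspace.*

**Lemma 2.3** *For every $d$, the data for which (2.4) has a non-strict solution form a null set for every nondegenerate Gaussian measure.*

**Lemma 2.4** *Let $O\subset\mathbb R^n$ be open, with $n\le r+1$. If $F\in C^1(O;\mathbb R^r)$ and $F'\in BV_{\rm loc}$, then the critical values of $F$ have Lebesgue measure zero.*

**Lemma 2.5** *Let $F$ be a d.c. map from an open subset of $\mathbb R^r\times\mathbb R^k$ into $\mathbb R^r$. Consider triples $(S,w_0,B)$ consisting of a symmetric $r\times r$ matrix, a vector and an $r\times k$ matrix. For almost every such triple, the map*
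$$(y,p)\mapsto F(y,p)-Sy-w_0-Bp$$
*has a surjective derivative at each of its zeros at which $F$ is differentiable.*

The Cameron–Martin space $\Xi_\nu$ of a nondegenerate Gaussian measure $\nu$ is dense, and translations by its elements preserve null sets [4]. For a Borel set $A$ and a finite dimensional space $W\subset\Xi_\nu$, Fubini's theorem gives

$$\int_W\nu(A-w)\,dw=\int_\Xi|\{w\in W:\xi+w\in A\}|\,d\nu(\xi).\tag{2.8}$$

Hence $\nu(A)=0$ whenever the integrand on the right vanishes $\nu$-a.e.

**Proof of Proposition 2.1:** We proceed in four steps.

(i) *Regularity in a chart.* At a strict solution, (2.7) shows that $(\dot v,\dot\theta)\mapsto(\dot U,\dot\theta)$ maps $\ker\Psi_x$ bijectively onto $\ker D$. The inverse is given by $\dot v=E(H_u\dot u+H_\theta\dot\theta)$. Both operators have index $d$. The solution is therefore regular if and only if $\Psi_x$ is surjective.

(ii) *The structure of $\Sigma$.* The function $|N(s)|$ is upper semicontinuous. Thus the zeros of $\Psi$ with $|N|\ge1/j$ form a relatively closed subset of $\mathcal N$.

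By Lemma 2.1, $\Psi_x$ is continuous on the set of strict solutions. A limit of strict nonregular solutions is therefore nonregular. It follows that the nonregular solutions in a chart form a countable union of closed bounded sets of pairs $(x,\xi)$.

The projections of these sets to $\Xi$ are closed, since $x$ is finite dimensional. Countably many charts cover all solutions, which proves the first assertion of (a).

(iii) *The manifold property.* Let $\xi\notin\Sigma$. If there is a solution, surjectivity of $D$ forces $d\ge0$.

Complete $\Psi(\cdot,\xi)$ by $d$ linear functions to a map whose derivative at the solution is invertible. By Lemma 2.1 this map is locally a small Lipschitz perturbation of a linear isomorphism. It is therefore bi-Lipschitz onto an open set.

Its inverse, restricted to $\{0\}\times\mathbb R^d$, parametrizes the zeros of $\Psi$. All these zeros are strict. The parametrization and its composition with $U$ are thus strictly differentiable at every point, and hence of class $C^1$.

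On the zeros, the map $x\mapsto(U,\theta)$ has the $C^1$ left inverse $(u,\theta)\mapsto(EH(u,\theta,\xi),\theta)$. It is therefore an embedding, and (i) identifies the tangent space.

(iv) *Proof of (b).* Fix a nondegenerate Gaussian measure $\nu$. By Lemma 2.3 and separability, it suffices to treat the nonregular solutions near one strict solution $s_0$.

By (2.7), the value $\Psi_\xi w$ at $s_0$ is a continuous linear function of $(a,b)=(H_\xi w,h_\xi w)$. For $a\in V$ this function equals $(-a,b)$. By (H3) and the density of $\Xi_\nu$, there is an $r$-dimensional space $W\subset\Xi_\nu$ on which $\Psi_\xi$ is invertible.

After shrinking $\mathcal N$, Lemma 2.1 shows that for every $\xi$ the map
$$\Theta(x,w)=(x,\Psi(x,\xi+w)),\qquad (x,\xi+w)\in\mathcal N,$$
is bi-Lipschitz onto an open set. By Lemma 2.2 it is d.c. Write $\Theta^{-1}(x,0)=(x,\omega(x))$. Then $\omega$ is a d.c. map from an open subset of $\mathbb R^{r+d}$ into $W$. Its graph consists of the solutions in the chart whose data lie in $\xi+W$.

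Apply Lemma 2.3 to the system with maps $H(u,\theta,\xi+w)$ and $h(u,\theta,\xi+w)$, in which $(\theta,w)$ replaces $\theta$. It shows that, for $\nu$-almost every $\xi$, every solution with data in $\xi+W$ is strict.

For these $\xi$, the map $\omega$ is strictly differentiable everywhere. So it is of class $C^1$, with
$$\omega'=-(\Psi_\xi|_W)^{-1}\Psi_x .$$
By (i), the values of $w$ that admit a nonregular solution in the chart are exactly the critical values of $\omega$. Since $d\le1$, they form a null set by Lemma 2.4. The corresponding set of data is Borel by (ii), so (2.8) completes the proof. □

**Proof of Theorem 2.1:** For $J\subset J'\subset\{1,\dots,m\}$, consider the system
$$u=PH(u,p,\mu,\xi),\qquad g_j=0\quad(j\in J'),\tag{$S_{J,J'}$}$$
in which $\mu_j=0$ for $j\notin J$ and $\theta=(p,(\mu_j)_{j\in J})$. No sign conditions are imposed. This system has the form (2.4), with $d=1-\#(J'\setminus J)$. Let $\Sigma$ be the union of the finitely many negligible sets given by Proposition 2.1, and fix $\xi\notin\Sigma$.

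(i) A stationary point solves $(S_{J,J'})$ with $J=\{j:\mu_j>0\}$ and $J'=\{j:g_j=0\}$. It is therefore strict, and $\#(J'\setminus J)\le1$. Since $\eta=\alpha(H-u)$, this proves (a).

(ii) If $J=J'$, then $M_\xi$ coincides locally with the solution set of $(S_{J,J})$, which is a $C^1$ curve.

Now let $J'=J\cup\{j\}$ with $j\notin J$. Locally, $M_\xi$ consists of two parts:

- the part $g_j\le0$ of the solution curve of $(S_{J,J})$;
- the part $\mu_j\ge0$ of the solution curve of $(S_{J',J'})$.

The operator $D$ of $(S_{J,J'})$ is surjective with index zero, and hence injective. Thus $g_j$ has a nonzero derivative along the first curve, and $\mu_j$ has a nonzero derivative along the second. The two parts are therefore half arcs that meet only at the given point. At their other points, either $g_j<0$ or $\mu_j>0$. This proves (b).

(iii) There are at most countably many corners. Away from them, $p$ is a $C^1$ function on a separable one-dimensional manifold, so its critical values form a null set. Exclude these values and the parameters of the corners.

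At each remaining point, $\ker D$ is spanned by a vector with $\dot p\neq0$. Hence $M_\xi$ is locally a $C^1$ graph over $p$, and (2.2) has exactly one solution.

(iv) It remains to prove (2.3). Take difference quotients with respect to $\mu_j$ in (H1), and use that $u=H$ where $\chi=1$. This gives $\chi g_j'=-\alpha\chi H_{\mu_j}$. Also $\mathcal L''=\alpha(\mathrm{Id}-H_u)$. The homogeneous form of (2.2) is therefore

$$v\in T,\qquad \chi\Big(\mathcal L''v+\sum_{j\in J}\dot\mu_jg_j'\Big)=0, \tag{2.9}$$

and it has only the trivial solution. In particular, the functions $\chi g_j'$, $j\in J$, are linearly independent.

Let $u$ be a local minimizer. Let $X_\varepsilon$ be the space of bounded functions that vanish where $\min(u-z_1,z_2-u)<\varepsilon$. Then $u$ minimizes $f$ locally on $u+X_\varepsilon$, in the $L^\infty$ norm, subject to $g_j=0$ for $j\in J$. For small $\varepsilon$ these constraints have independent derivatives on $X_\varepsilon$.

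By (H1), $f$ and $g$ are of class $C^2$ in $u$. The classical necessary condition for equality constraints gives $\mathcal L''\ge0$ on $T\cap X_\varepsilon$. By density, $\mathcal L''\ge0$ on $T$.

If $v\in T$ and $\langle\mathcal L''v,v\rangle=0$, then $\mathcal L''v\perp T$. So (2.9) holds for some $\dot\mu$, and $v=0$. Finally, $\mathcal L''$ is a compact perturbation of the coercive operator $\alpha$, so its positivity on $T$ implies (2.3). □

**Proof of Corollary 2.1:** The function $p:M_\xi\to\mathcal I$ is proper. Its critical values therefore form a closed null set, and every other value has finitely many preimages.

Each component of $M_\xi$ is a circle or a line. By properness, $p$ tends to $p_-$ or to $p_+$ along each end of a line. Near $p_+$ the function $p$ is a proper bijection, so exactly one end tends to $p_+$. The other end of that component must tend to $p_-$.

A regular value is taken an odd number of times on this component, and an even number of times on each of the others. □

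**Proof of Theorem 2.2:** The stationary pairs solve (2.4) with $\theta=p$, $l=0$, $d=k$, and with $H$ replaced by
$$H+Qu+\xi_0+\sum_j p_j\xi_j.$$
The operator $Q:L^1\to L^\infty$ is a norm limit of operators of finite rank, so (H2) persists. The term $\xi_0$ ensures (H3).

Let $\nu$ be a Gaussian measure as in the theorem. Such measures exist, because the elementary perturbations are spanned by a sequence, and they are nondegenerate. By Proposition 2.1(a), it suffices to prove $\nu(\Sigma)=0$. By Lemma 2.3, we may work in a chart around a strict solution $s_0$.

Write $V=V_1\oplus V_2$, where $V_2$ is spanned by the cells on which the function $\chi$ of $s_0$ vanishes a.e., and $V_1$ by the other cells. Split $v$, $E$ and $\Psi$ accordingly, and put $y=E_1U$. We claim that
$$\Theta:(v_1,v_2,p)\mapsto(y,\Psi_2,p)$$
has an invertible derivative at $s_0$.

By (2.7), $\partial U/\partial v_2=0$. Hence $\partial y/\partial v_2=0$ and $\partial\Psi_2/\partial v_2=\mathrm{Id}$. For $0\ne v\in V_1$, the function $b=(\mathrm{Id}-\chi K)^{-1}\chi v$ is nonzero and satisfies $b=\chi b$. Therefore
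$$\langle E_1b,v\rangle=\langle b,b-\chi Kb\rangle\ge\tfrac78|b|_2^2>0 .$$
So $\partial y/\partial v_1$ is invertible, and the claim follows.

Shrink $\mathcal N$ to a small product of balls. By Lemmas 2.1 and 2.2, $\Theta$ is then a bi-Lipschitz d.c. map onto an open set for each fixed $\xi$ in the chart. If $V_1=\{0\}$, this already shows that all strict solutions in the chart are regular. Otherwise define the d.c. map
$$F(y,p)=\Psi_1(\Theta^{-1}(y,0,p),\xi).$$

Let $W$ consist of the perturbations $w=(S,w_0,\dots,w_k)$ with $S\in V_1\otimes V_1$ symmetric and all $w_j\in V_1$. They change $H$ by elements of $V_1$. By (2.6), they leave $U$, $\Phi$ and $\Psi_2$ unchanged. The solutions in the chart with data $\xi+w$ are thus given by
$$F(y,p)-Sy-w_0-\sum_jp_jw_j=0 .$$

At a strict solution, $F$ is differentiable, and the solution is regular exactly when the left side has a surjective derivative. By Lemma 2.5, for almost every $w$ all strict solutions in the chart are regular. Lemma 2.3 and (2.8) now give the assertion. □

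**Proof of Lemma 2.1:** Let $\delta$ denote the increment from $\zeta$ to $\zeta'$. Then $\delta U=\tilde\chi\,\delta\Phi$, where
$$\tilde\chi=\int_0^1 1_{\{z_1<\Phi(\zeta)+t\delta\Phi<z_2\}}\,dt .$$
We have $0\le\tilde\chi\le1$. Since the solution is strict, $\tilde\chi\to\chi$ in measure. The corresponding multiplication operators therefore converge strongly on $L^2$.

Let $B(\dot v,\dot\theta,w)$ be the expression in the last bracket of (2.7). Then $\delta\Phi=K\delta U+B\delta\zeta+o(|\delta\zeta|)$, and so
$$\delta U=(\mathrm{Id}-\tilde\chi K)^{-1}\tilde\chi B\,\delta\zeta+o(|\delta\zeta|).$$
By (2.5) and the Neumann series, $(\mathrm{Id}-\tilde\chi K)^{-1}\tilde\chi$ converges strongly to $(\mathrm{Id}-\chi K)^{-1}\chi$. The convergence is uniform on bounded subsets of the finite dimensional range of $B$. □

**Proof of Lemma 2.2:** For $\zeta\pm e\in\mathcal N$ put
$$\Delta\psi=\psi(\zeta+e)+\psi(\zeta-e)-2\psi(\zeta).$$
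The positive part is convex and has Lipschitz constant one. For real valued $\psi$ this gives $\Delta(\psi^+)\ge-|\Delta\psi|$, and hence
$$|\Delta(\psi^+)|\le\Delta(\psi^+)+2|\Delta\psi|.$$

Apply this pointwise to $\Phi-z_1$ and $\Phi-z_2$. With
$$\Gamma=\int_\Omega\big[(\Phi-z_1)^++(\Phi-z_2)^+\big]$$
we obtain
$$|\Delta U|_1\le\Delta\Gamma+4|\Delta\Phi|_1 .$$

Since $U$ is Lipschitz, Taylor's formula at the middle point gives $\Delta\Phi=K\Delta U+O(|e|^2)$ in $L^2$. The $L^1$ bound in (2.5) allows us to absorb the term $K\Delta U$, so that
$$|\Delta U|_1\le2\Delta\Gamma+c|e|^2 .$$

The operators $E$, $EH_u$ and $h_u$ are bounded on $L^1$. Another application of Taylor's formula yields
$$|\Delta\Psi|+|\Delta(EU)|\le c_1\Delta\Gamma+c_2|e|^2 .$$

On a finite dimensional affine subspace, the right side is at most $\Delta\tilde\Gamma$, where $\tilde\Gamma$ is $c_1\Gamma$ plus a suitable quadratic function. For each component $\psi$ of $\Psi$ or $EU$, the functions $\tilde\Gamma\pm\psi$ are then continuous and midpoint convex. They are therefore convex, and $\psi$ is half their difference. □

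**Proof of Lemma 2.3:** Give the set of non-strict solutions the metric
$$|s-s'|+|1_{N(s)}-1_{N(s')}|_1 .$$
This metric space is separable. It therefore suffices to show that each point $s_0$ has a neighbourhood whose data form a $\nu$-null set.

Put $N_0=N(s_0)$ and, with coefficients taken at $s_0$,
$$Y=(\mathrm{Id}-H_u\chi)L^2(\Omega\setminus N_0).$$
Since there are no atoms, $L^2(N_0)$ has infinite dimension. The operator $\mathrm{Id}-H_u\chi$ is Fredholm, so $Y$ is closed and has infinite codimension.

Fix a chart at $s_0$. By (H3) there is a finite dimensional space $W\subset\Xi_\nu$, with $\dim W>r+d$, such that $H_\xi w\notin Y$ for all $0\ne w\in W$. We claim that

$$|\xi-\xi'|\le c\big(|x-x'|+\operatorname{dist}(\xi-\xi',W)\big) \tag{2.10}$$

for all non-strict solutions $s,s'$ near $s_0$ in the above metric.

Suppose not. Then there are $s_n,s_n'\to s_0$ with $t_n=|\xi_n'-\xi_n|>0$ such that
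$$\frac{x_n'-x_n}{t_n}\to0,\qquad \frac{\xi_n'-\xi_n}{t_n}\to w\in W,\qquad |w|=1 .$$
Since $U$ is Lipschitz, the quotients
$$a_n=\frac{u_n'-u_n}{t_n},\qquad b_n=\frac{H(s_n')-H(s_n)}{t_n}$$
are bounded in $L^2$. Along a subsequence they have weak limits $a$ and $b$, and $b=H_ua+H_\xi w$.

Outside sets whose measures tend to zero, the following statements hold.

- On $N_0$, both $H(s_n)$ and $H(s_n')$ equal $H(s_0)$. This follows from the choice of metric and from $z_1<z_2$. Hence $a_n=b_n=0$ there.
- Off $N_0$, both values lie in the same component of $\mathbb R\setminus\{z_1,z_2\}$ as $H(s_0)$. Hence $a_n=\chi b_n$ there.

A bounded sequence in $L^2$ supported on sets of vanishing measure tends weakly to zero. Thus $b=0$ on $N_0$ and $a=\chi b$. It follows that $H_\xi w=(\mathrm{Id}-H_u\chi)b\in Y$, a contradiction.

Inequality (2.10) extends to the closure of the set of pairs $(x,\xi)$ concerned. The projection $A$ of this closure to $\Xi$ is closed. By (2.10), $A$ meets each translate of $W$ in a Lipschitz image of a subset of $\mathbb R^{r+d}$. Such a set is null in $W$, so $\nu(A)=0$ by (2.8). □

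**Proof of Lemma 2.4:** By adding variables on which $F$ does not depend, we may assume $n=r+1$. We use the coarea formula, the relative isoperimetric inequality and Besicovitch's covering theorem, for which see [1].

(i) *Points of rank zero.* The function $b=|F'|$ is continuous and lies in $BV_{\rm loc}$. Let $Z\subset\{b=0\}$ be compact. Choose an open set $O_1$ with $Z\subset O_1\Subset O$, and a number $M\ge1$ with $b\le M$ on $O_1$.

Let $\pi_t$ be the perimeter measure of $\{b>t\}$, so that $|Db|=\int_0^\infty\pi_t\,dt$. Since $\pi_t$ is carried by $\{b=t\}$, and since $t\mapsto\pi_t(O_1)$ is integrable, we have

$$|Db|(Z)=0,\qquad \liminf_{s\to0}\,s\,\pi_s(O_1)=0. \tag{2.11}$$

Fix $0<s<1$, and fix $\rho_0$ so small that the closed $\rho_0$-neighbourhood $Z_{\rho_0}$ of $Z$ lies in $O_1$. For each $x\in Z$ choose the largest radius $\rho\le\rho_0$ for which the ball $B=B(x,\rho)$ satisfies
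$$|\{b>s\}\cap B|\le|B|/2.$$
This radius is positive, since $b(x)=0$. If $\rho<\rho_0$, equality holds, and the isoperimetric inequality gives $\rho^r\le c\,\pi_s(B)$.

We estimate the image of such a ball. We use the potential estimate [14, Lemma 7.16], the bound $\int_A|x'-y|^{-r}dy\le c|A|^{1/(r+1)}$, and the isoperimetric inequality for the levels $t\ge s$. They give

$$\begin{aligned}\operatorname{diam}F(B)&\le c\sup_{x'\in B}\int_B\frac{b(y)}{|x'-y|^r}\,dy\le c\int_0^M|\{b>t\}\cap B|^{1/(r+1)}\,dt\\&\le c\,s\rho+c\int_s^M\pi_t(B)^{1/r}\,dt\le c\,s\rho+c\,M^{1-1/r}|Db|(B)^{1/r}.\end{aligned}$$

Consequently $|F(B)|\le c\,(s\rho^r+|Db|(B))$.

Cover $Z$ by a family of these balls with bounded overlap. At most $c|O_1|\rho_0^{-r-1}$ of them have radius $\rho_0$. Summation gives
$$|F(Z)|\le c\Big(s\,\pi_s(O_1)+\frac{s|O_1|}{\rho_0}+|Db|(Z_{\rho_0})\Big),$$
where $c$ is independent of $s$ and $\rho_0$. Let $s\to0$ along a sequence given by (2.11), and then let $\rho_0\to0$. This shows $|F(Z)|=0$.

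(ii) *Points of rank $j$, where $0<j<r$.* Near such a point, after renumbering,
$$\Theta(x)=(F_1,\dots,F_j,x_{j+1},\dots,x_{r+1})$$
is a $C^1$ diffeomorphism. We have $F\circ\Theta^{-1}(a,y)=(a,G(a,y))$, with $y\in\mathbb R^{r-j+1}$ and $G\in\mathbb R^{r-j}$.

The derivative $G'$ is a smooth function of $F'\circ\Theta^{-1}$, so it lies in $BV_{\rm loc}$. Hence $G_y(a,\cdot)\in BV_{\rm loc}$ for almost every $a$. The points of rank $j$ are those with $G_y=0$. Apply (i) to $G(a,\cdot)$, with $r-j$ in place of $r$. By Fubini's theorem, the image of these points is null. □

**Proof of Lemma 2.5:** We use the theorem of Ewald, Larman and Rogers [13]: *the directions of the line segments in the boundary of a convex body in $\mathbb R^{n+2}$ form a set of $\sigma$-finite $n$-dimensional Hausdorff measure.*

(i) Let $G$ be a real d.c. function on an open subset of $\mathbb R^n$. Consider the pairs $(b,c)$ for which the affine function $b\cdot z-c$ has the same value and derivative as $G$ at some point $z$. We show that they form a null set in $\mathbb R^{n+1}$.

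By localization we may write $G=G_1-G_2$, with $G_i$ convex on $\mathbb R^n$. After adding $|z|^2$ to both functions, their conjugates $G_i^*$ are finite.

At a point $z$ of contact, choose $b_2\in\partial G_2(z)$. Then $b_1=b_2+b\in\partial G_1(z)$. The points $a_i=(b_i,G_i^*(b_i))$ maximize the same linear form $(b',t)\mapsto z\cdot b'-t$ over the epigraphs of $G_i^*$. Fenchel's equality gives $a_1-a_2=(b,c)$.

Let $A_i$ be the intersection of the $i$-th epigraph with a closed ball about the origin of sufficiently large integer radius. The segment from $(a_2,0)$ to $(a_1,1)$ lies in the boundary of
$$\operatorname{conv}\big((A_2\times\{0\})\cup(A_1\times\{1\})\big),$$
and it has direction $(b,c,1)$. Only countably many bodies occur, so the claim follows from [13].

(ii) Suppose that surjectivity fails at a zero $(y,p)$. Then some vector $a\neq0$ annihilates the range of the derivative. There are finitely many choices of a nonzero coordinate, so we may assume $a=(1,a_2,\dots,a_r)$. The function
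$$(y,p,a_2,\dots,a_r)\mapsto a\cdot\big(F(y,p)-Sy-w_0-Bp\big)\tag{2.12}$$
then has a zero at which its derivative vanishes.

Introduce the smooth coordinates
$$z=(y_1,\ y_2+a_2y_1,\dots,\ y_r+a_ry_1,\ p,\ a_2,\dots,a_r)\in\mathbb R^n,\qquad n=2r+k-1 .$$
Fix the entries $S_{ij}$ with $i,j\ge2$, and all rows of $B$ except the first. By the symmetry of $S$, the function (2.12) becomes $G(z)-\ell(z)$, where $G$ is a fixed d.c. function and $\ell$ is affine.

The $n+1$ coefficients of $\ell$ are exactly the entries of $w_0$ and of the first rows of $S$ and $B$. By (i), the exceptional values of these coefficients form a null set. The set of exceptional triples is the projection of a Borel set, and hence Lebesgue measurable. Fubini's theorem completes the proof. □

**Remark 2.2:** Lemma 2.2 adapts the control functions of Veselý and Zajíček [23]. The covering argument of Lemma 2.3 follows the treatment of singular points of convex functions and monotone operators by Lipschitz surfaces; see [25].

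For $r=1$, Lemma 2.4 is contained in the theorem of Bourgain, Korobkov and Kristensen [7]. For d.c. functions on the plane see also [18]. For general $r$, the conclusion is known for $C^{1,1}$ maps [3] and for $W^{2,q}$ maps with $q>r+1$ [11], but neither regularity is available here.

The duality argument in step (i) of Lemma 2.5 is due to Pavlica and Zajíček [19] and was used in this form by Pokorný and Rataj [20]. We do not know whether the quadratic term in Theorem 2.2 can be omitted for $k\ge2$.

## 3 Applications

We verify the hypotheses for three problems. In the first two, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain with $n\le3$.

For $0\le c\in L^\infty$, let $R(c)=(-\Delta+c)^{-1}$ with Dirichlet boundary conditions. By the Hölder estimates in [14, Chapter 8], $R(c)$ is compact from $L^2$ into $C(\bar\Omega)$. By the comparison principle, its norm is bounded independently of $c$. The formula
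$$R(c+e)=R(c)(\mathrm{Id}+eR(c))^{-1}$$
extends $R$ analytically to an $L^2$ neighbourhood of these coefficients. By duality, $R(c)$ is also compact from $L^1$ into $L^2$, and as such it is norm continuous in $c\in L^2$.

### 3.1 A parameter estimation problem

As in [10, Section 3.2], the potential $c$ in
$$-\Delta y+cy=q,\qquad y\in H_0^1,$$
is estimated from an observation $\xi$ by solving

$$\min\ \tfrac12|y(c)-\xi|_{H_0^1}^2+\tfrac\beta2|c|_2^2\quad\text{over } c\in C. \tag{3.1}$$

Here $|y|_{H^1_0}=|\nabla y|_2$. We assume that $z_1\ge0$, and that $q\in L^2$ is nonnegative and not identically zero. Then $y(c)>0$ in $\Omega$ for every $c\in C$. We take $p=\beta\in(0,\infty)$ and $\Xi=H_0^1\cap C(\bar\Omega)$.

**Theorem 3.1** *Under these assumptions, the following statements hold for all observations outside a negligible subset of $\Xi$.*

*(a) The stationary pairs $(c,\beta)$ of (3.1) form a one-dimensional $C^1$ manifold.*

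*(b) For $\beta$ in an open set of full measure, the number of stationary points is finite and odd, and every local minimizer satisfies (2.3).*

*(c) One component is a curve with $\beta\to\infty$ at one end and $\beta\to0$ at the other. At the first end, $c\to z_1$. At the second, $c$ converges weakly in $L^2$ to the unique global solution $c^\dagger$ of (3.1) with $\beta=0$, and $y(c)\to y(c^\dagger)$ in $H_0^1$.*

**Proof:** Write $R=R(c)$. The adjoint state solves $(-\Delta+c)\lambda=-\Delta(y-\xi)$, so that
$$\lambda=(\mathrm{Id}-Rc)(y-\xi)\in H_0^1\cap L^\infty .$$
The gradient of the objective is $\beta c-\lambda y$. Thus (H1) holds with $\alpha=\beta$ and the analytic map $H=\lambda y/\beta$.

Its derivative in a direction $e$ is given by
$$\beta H_ce=\lambda\dot y+y\dot\lambda,\qquad \dot y=-R(ey),\qquad \dot\lambda=\dot y-R(c\dot y)-R(e\lambda).$$
This operator is compact from $L^1$ into $L^2$ and norm continuous in $(c,\beta,\xi)$. Hence (H2) holds.

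Next, $\beta H_\xi w=-y(\mathrm{Id}-Rc)w$. The operator $\mathrm{Id}-Rc$ is invertible on $L^2$, with inverse $\mathrm{Id}+R(0)c$. Since $y>0$ and $\Xi$ is dense in $L^2$, (H3) follows.

The operators $\beta H_c$ are bounded uniformly on $C$. For large $\beta$, the map $PH$ is therefore a contraction, and the stationary point is unique.

If $c_n\rightharpoonup c$ in $C$, the states and adjoint states converge in $H_0^1$ and remain bounded in $L^\infty$. Hence $\lambda_ny_n\to\lambda y$ in $L^2$. Together with the equation $c=PH$, this gives the compactness required in Corollary 2.1. We obtain (a), (b) and the existence of the curve. As $\beta\to\infty$, we have $c\to P0=z_1$.

Now let $\beta_n\to0$ along the curve, and let $c_n\rightharpoonup c$. Passing to the limit in the variational inequality gives
$$\lambda y\,(\tilde c-c)\le0\quad\text{a.e., for every }\tilde c\in C .$$
Both $y$ and $\tilde y=y(\tilde c)$ are positive. Therefore
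$$\langle y-\xi,\tilde y-y\rangle_{H_0^1}=-\int_\Omega\lambda\tilde y\,(\tilde c-c)\ge0 .$$
(For the convexity that results from a fixed sign of the state, compare [2].) It follows that $y$ is the unique attainable state nearest to $\xi$. It determines $c=(\Delta y+q)/y$, so all weak cluster points coincide. □

The discrepancy $|y(c)-\xi|_{H_0^1}$ is continuous along the curve. It therefore takes every value strictly between its global minimum and $|y(z_1)-\xi|_{H_0^1}$. Any discrepancy level in this range can thus be reached by following one $C^1$ curve from large $\beta$. The points of the curve are stationary for (3.1), but they need not be global minimizers.

### 3.2 A semilinear elliptic control problem

Let $a\in C^3(\mathbb R)$ be nondecreasing, and consider

$$\min\ \tfrac12|y-\xi|_2^2+\tfrac\beta2|u|_2^2\quad\text{over }u\in C,\qquad -\Delta y+a(y)=u,\quad y\in H_0^1 .$$

We take $\Xi=L^2$ and $p=\beta>0$. By the implicit function theorem, $u\mapsto y$ is of class $C^3$ from $L^2$ into $H_0^1\cap C(\bar\Omega)$. With $R=R(a'(y))$ and $\lambda=R(y-\xi)$, we have

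$$H=-\frac\lambda\beta,\qquad H_u=-\frac1\beta R\,(1-a''(y)\lambda)\,R,\qquad H_\xi=\frac1\beta R .$$

Hypotheses (H1)–(H3) follow from the properties of $R$. The assumptions of Corollary 2.1 are verified as in Section 3.1.

For all targets outside a negligible set, the stationary pairs therefore form a one-dimensional $C^1$ manifold, which contains a curve across all $\beta>0$.

One may also fix $\beta$ and use Remark 2.1. For all targets outside a negligible set, there are then only finitely many stationary controls, and each local minimizer satisfies the second order sufficient condition (2.3).

### 3.3 Optimal control with a norm constraint

Finally we consider the constraints of [10, Section 3.4], for which only Hölder continuity was obtained there:

$$\begin{gathered}\min\int_0^{t_1}\Big(\ell(y)-\zeta\cdot y+\tfrac12|u|^2\Big)dt,\qquad \dot y=Ay+B_0u,\quad y(0)=y_0,\\ 0\le\rho_i(p)u_i\le b_i\quad\text{for all } i,\qquad |u|_2^2\le\gamma .\end{gathered}$$

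We assume that $\ell$ is of class $C^3$, that the matrix $B_0$ is injective, and that $0<b_i\in L^\infty$. The weights $\rho_i:\mathcal I\to L^\infty$ are of class $C^2$, with $\operatorname{ess\,inf}\rho_i(p)>0$. The data are $\xi=(\zeta,\gamma)\in L^2\times\mathbb R$.

In the variable $v=\rho u$ the bounds are fixed. Let $S$ be the linear part of the control-to-state map, and put $g=\frac12(|v/\rho|_2^2-\gamma)$. Then (H1) holds for $\mu>-1$, with

$$\alpha=\frac{1+\mu}{\rho^2},\qquad H=-\frac{\rho}{1+\mu}\,S^*(\nabla\ell(y)-\zeta).$$

The operator $S$ is compact from $L^1$ into $L^2$, and $g'=v/\rho^2$ is bounded on $C$. This gives (H2). Since $S$ is injective, $S^*$ has dense range. Together with $g_\gamma=-\frac12$, this gives (H3).

Theorem 2.1 therefore applies, including at points where the multiplier $\mu$ is not unique.

The following example without dynamics shows what happens at such points. On $(0,1)$, and for $p$ near $1$, consider

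$$\min\ \tfrac12|u|_2^2-\int_0^1(2+t)u\,dt\quad\text{subject to}\quad 0\le pu\le1,\quad |u|_2\le1 .$$

The stationary set has three parts.

- For $p>1$, one has $u=1/p$ and $\mu=0$.
- For $p=1$, one has $u=1$, and $\mu=1+s$ is a multiplier for every $s\in[-1,0]$.
- For $p<1$, the stationary points are parametrized by small $s>0$:
$$pu=1-\frac{(s-t)^+}{2+s},\qquad p^2=1-\frac{s^2}{2+s}+\frac{s^3}{3(2+s)^2},\qquad \mu=p(2+s)-1 .$$

On the last part, $1-p$ is of exact order $s^2$, while $|u-1|_2$ is of exact order $s^{3/2}$. Thus $|u-1|_2$ is of exact order $(1-p)^{3/4}$, and the optimal control has no left derivative in $L^2$ at $p=1$.

Nevertheless, $(u,\mu,p)$ is a regular $C^1$ function of $s$ across $s=0$. The only corner lies at $(\mu,p)=(0,1)$, where the norm constraint becomes active. The segment of multipliers and the corner both persist under uniformly small changes of the function $2+t$. Hence neither the corners in Theorem 2.1(b) nor the exceptional parameters in Theorem 2.1(c) can be omitted.
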